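\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bmu}{\bar\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Discrete Distributions from Untrusted Batches\\ at the Minimax Rate in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution over $k$ symbols is to be learned from $m$ batches of $n$ samples each. A fraction $\beta$ of the batches is supplied by an adversary who has seen all the others. The least $L_1$ error that an estimator can guarantee has order $\beta/\sqrt n+\sqrt{k/(nm)}$. Known polynomial-time estimators lose a factor $\sqrt{\log(1/\beta)}$ in the first term.

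We remove this factor, answering a question of Qiao and Valiant. Our estimator runs in polynomial time and is optimal up to a constant for all $k,n,m$ and all $\beta$ bounded away from $1/2$. It does not need to know $\beta$, it allows the genuine batches to follow different distributions, and it also attains the optimal rate under local differential privacy.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
When data is pooled from many users or devices, the natural unit of corruption is a whole source. This structure helps the learner. An adversary who controls a fraction $\beta$ of individual samples can force an $L_1$ error of order $\beta$. But if each source reports $n$ samples, the frequency of a given event varies by only about $1/\sqrt n$ among honest sources. A dishonest source must stay in that range to be believed, which suggests an error of order $\beta/\sqrt n$.

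Qiao and Valiant~\cite{QV18} confirmed this. They allowed each genuine batch to follow its own distribution, within distance $\eta$ of the target, and showed that with enough batches the optimal error is $\Theta(\eta+\beta/\sqrt n)$ for small $\beta$. Their two estimators take time exponential in the alphabet size $k$ and in the batch size $n$, respectively. They asked whether the optimal error can be reached with polynomial time and data, even for $\eta=0$.

Jain and Orlitsky~\cite{JO20} came close. For $\beta\le0.4$, $\eta=0$, and $m\gg k$ batches, their polynomial-time estimator has error
\begin{equation}\label{eq:old}
O\bigg(\beta\sqrt{\frac{\log(1/\beta)}n}+\sqrt{\frac k{nm}}\bigg),
\end{equation}
and they indicate how to handle $\eta>0$. The second term is optimal. To our knowledge, the logarithm in the first term has not since been removed by any polynomial-time estimator.

This paper gives an estimator that 1) runs in polynomial time; 2) matches all terms of the lower bound up to a constant, for every number of batches; and 3) is given neither $\beta$ nor $\eta$.

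\subsection{Problem Formulation}\label{sec:model}
We use the model of~\cite{QV18,JO20}. Let $\Delta_k$ be the set of distributions on $[k]$, $k\ge2$, and let $p\in\Delta_k$ be the unknown target. The learner receives a collection $B$ of $m$ batches, each with $n$ samples, that is the disjoint union of two unknown parts.

The \emph{good batches} $B_G$ are independent. Batch $b\in B_G$ consists of $n$ independent draws from a distribution $p_b$ with $\|p_b-p\|_1\le\eta$. The number of good batches and their distributions are fixed before sampling. The \emph{adversarial batches} $B_A$ are arbitrary, and may depend on $p$, on the estimator, and on all samples in $B_G$. Their fraction is $\beta=|B_A|/m$.

Throughout, we fix a margin $\theta\in(0,1)$ and assume
\[
\beta\le(1-\theta)/2 .
\]
The range $\beta\le0.4$ of~\cite{JO20} corresponds to $\theta=1/5$. The letters $c,C,C_0,C_1$ denote positive constants that depend only on $\theta$, and $c,C$ may change from line to line.

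\subsection{Result Summary}
\begin{theorem}\label{th:main}
Algorithm~\ref{alg:main} takes only the batches and $\theta$ as input, and runs in time polynomial in $k,n,m$. For all $k,n,m,\eta$, all $\beta\le(1-\theta)/2$, and all $\delta\in(0,1)$, with probability $\ge1-\delta$ its output $p^*$ satisfies
\[
\|p^*-p\|_1\le C\bigg(\eta+\frac\beta{\sqrt n}+\sqrt{\frac{k+\ln(1/\delta)}{nm}}\bigg).
\]
\end{theorem}

Whenever it is below the trivial constant bound, this is optimal up to the value of $C$. The first two terms are necessary even with infinitely many batches~\cite[Theorem~1.2]{QV18}. The third is necessary even for $nm$ clean samples; see~\cite{Can20}. Taking $\delta=e^{-k}$ answers the question of Qiao and Valiant with the optimal number of batches.

\begin{corollary}
If $0<\beta\le0.4$ and $m\ge k/\beta^2$, then in polynomial time one can estimate $p$ to $L_1$ distance $O(\eta+\beta/\sqrt n)$ with probability $\ge1-e^{-k}$.
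\end{corollary}

Section~\ref{sec:ext} has two extensions. The first removes the same logarithmic factor for locally private batches, which was left open by Chhor and Sentenac~\cite{CS22}. The second bounds the extra error when the adversary can also delete good batches.

Our results are theoretical. The constants are much larger than those in~\cite{JO20}, and we report no experiments.

\subsection{Comparison to Recent Results and Techniques}
Chen, Li, and Moitra~\cite{CLM20a} obtained error $O(\beta\sqrt{\log(1/\beta)/n})$ in quasi-polynomial time. Recently Kamath, Majid, Moitra, Mouzakis, and Ullman~\cite{KMM26} obtained it with a degree-6 sum-of-squares program, with an additional $O(\eta)$ for unequal good distributions.

The latter paper also proves a statistical-query lower bound that includes the logarithm. It is set in the stronger \emph{replacement} model, where the adversary may overwrite genuine batches of its choice. In the model of~\cite{QV18,JO20}, the adversary sees the genuine batches but cannot remove them. Theorem~\ref{th:main} shows that this difference matters: the original problem has no gap between efficient and inefficient estimators. Under replacement, our estimator still achieves~\eqref{eq:old}, by Theorem~\ref{th:del}.

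For the mean of a spherical Gaussian in $L_2$, optimal error under additive contamination was achieved in~\cite{DKK18}, and with nearly optimal time and sample size in Huber's model in~\cite{DKPP23}. Those algorithms filter until the error lies in a subspace of dimension about $\log(1/\beta)$, which they then search exhaustively. We take a different route, with no exhaustive search and no logarithmic loss in the sample size.

From~\cite{JO20} we take two ideas. One is to compare the observed second moments with those predicted by the current estimate. The other is to replace the subsets of $[k]$ by a semidefinite relaxation controlled by Grothendieck's inequality~\cite{AN04}.

\subsection{Other Related Work}
Structured distributions in the batch setting are studied in~\cite{CLM20a,CLM20b,JO20b}. A general method for adapting to an unknown corruption level appears in~\cite{JOR22}.

Several of our ingredients have precedents. Weighting the data and correcting for the effect of the same weights on the model goes back at least to Windham~\cite{Win95}. Computing such a correction by simulation is known as indirect inference~\cite{GMR93}, and has been used for robust estimators~\cite{GR03,VF07}. Robust estimation by discriminating between real and generated samples was analyzed in~\cite{GLYZ19}, for globally optimal discriminators. Stationary points of nonconvex objectives were used for robust mean estimation in~\cite{CDGS20,ZJS22}. Our initial estimate is a standard filter~\cite{DKK16,SCV18}, whose analysis for $\beta$ near $1/2$ follows the approach of~\cite{HLZ20,ZJS22}.

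Our contribution is a family of weights for which any stationary point controls the adversary, the simulated correction contracts the $L_1$ error, and the sampling error is $O(\sqrt{k/(nm)})$.

\subsection{Preliminaries}
Let $\bmu_b\in\mathbb R^k$ be the empirical distribution of batch $b$, and let $P_{p'}$ be its law when the samples are drawn from $p'$. Define
\[
\sigma=\frac1{\sqrt n},\qquad t=\ln\frac3\delta,\qquad \xi=\sqrt{\frac{k+t}m},\qquad \epsilon=\beta+\frac\eta\sigma+\xi .
\]
Theorem~\ref{th:main} asserts an error of at most $C\sigma\epsilon$. The algorithm uses the constants
\[
R=90/\theta,\qquad \gamma=\frac1{1600(R+2)^2}.
\]

The letters $u,u',v$ always denote vectors with entries $\pm1$. Let
\[
\cM_k=\{M\in\mathbb R^{k\times k}: M\succeq0,\ M_{ii}\le1\text{ for all }i\},\qquad \|z\|_M=\sqrt{z^\top Mz}.
\]
Every $M\in\cM_k$ is a Gram matrix of vectors of length at most one, and $vv^\top\in\cM_k$. Hence
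\begin{equation}\label{eq:norm}
\|Mz\|_\infty\le\|z\|_M\le\|z\|_1=\max_v\ip vz=\max_{M'\in\cM_k}\|z\|_{M'} .
\end{equation}
Grothendieck's inequality (see~\cite{AN04}) gives, for every real $k\times k$ matrix $H$,
\begin{equation}\label{eq:groth}
\max_{M\in\cM_k}|\ip HM|\le2\max_{u,u'}u^\top Hu' .
\end{equation}
Maximizing a linear function over $\cM_k$ is a semidefinite program, which we need to solve only to inverse-polynomial accuracy. Running times count operations on real numbers.

Given a current estimate $q\in\Delta_k$, which will be clear from context, put $z_b=(\bmu_b-q)/\sigma$. For a function $\phi$ on $\mathbb R^k$, a collection $B'$ of batches, and $p'\in\Delta_k$, write
\[
\hE_{B'}\phi=\frac1{|B'|}\sum_{b\in B'}\phi(z_b),\qquad
\E_{p'}\phi=\E_{\bmu\sim P_{p'}}\,\phi\Big(\frac{\bmu-q}\sigma\Big).
\]

\subsection{Organization of the Paper}
Section~\ref{sec:alg} develops the estimator, proves the main step of its analysis, and states the extensions. The appendices contain the remaining proofs.

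\section{Algorithm and its Analysis}\label{sec:alg}
It helps to see first where the logarithm comes from. An estimator that deletes outliers and averages the rest is biased by the good batches it deletes, so it can afford to lose only about a $\beta$ fraction of them. Its threshold must then be about $\sqrt{\log(1/\beta)}$ standard deviations, and the adversary can place all its batches just inside.

We instead allow the good batches to lose a small \emph{constant} fraction of their weight, however small $\beta$ is. This may create a bias far larger than the error we aim for. To cancel it, we simulate a collection $B_S$ of batches from the current estimate $q$, weight it by the same rule, and subtract. What remains of the bias is a small multiple of $\|q-p\|_1$, so it disappears on iterating.

The weights are indexed by a matrix $M\in\cM_k$:
\[
w_M(z)=\exp(-\gamma\|z\|_M^2).
\]
We track weighted first and second moments through the \emph{test functions}
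\[
f_{M,v}(z)=w_M(z)\ip vz,\qquad h_{M,v}(z)=w_M(z)\big(\ip vz^2-\|z\|_M^2\big).
\]

The smoothness of the weights is important. The total variation distance between $P_p$ and $P_q$ can be of order $n\|p-q\|_1$, which is too large by a factor $\sqrt n$. Part (b) of the next lemma recovers this factor for smooth functions. The analysis uses no property of the laws $P_{p'}$ beyond this lemma, which is proved in Appendix~\ref{app:stat}.

\begin{lemma}\label{lem:model}
Let $p',q\in\Delta_k$, $M\in\cM_k$, and $v\in\{\pm1\}^k$.
\begin{enumerate}
\item[(a)] A vector $\bmu\sim P_{p'}$ has mean $p'$, and $\E\exp(\lambda\ip v{\bmu-p'}/\sigma)\le e^{\lambda^2/2}$ for all real $\lambda$.
\item[(b)] Let $N(z)=\|z\|_M+|\ip vz|$ and $D=\|p'-q\|_1/\sigma$. If $\phi$ is continuously differentiable and $\|\nabla\phi(z)\|_\infty\le L(1+N(z))^2$ for all $z$, then
\[
|\E_{p'}\phi-\E_q\phi|\le100\,LD(1+D)^2 .
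\]
\end{enumerate}
\end{lemma}

Call $q\in\Delta_k$ \emph{near} $p$ if $\|q-p\|_1\le R\sigma$. Once the following conditions hold, the rest of the analysis is deterministic.

\medskip\noindent\textbf{Conditions:}
\begin{enumerate}
\item For every $M\in\cM_k$,
\[
\frac1{|B_G|}\sum_{b\in B_G}\|\bmu_b-p\|_M^2\le s^2,\qquad\text{where } s=(3+6\epsilon)\sigma .
\]
\item If $\epsilon\le1$, then for every $q$ near $p$ and every test function $\phi$,
\[
\Big|\hE_{B_G}\phi-\frac1{|B_G|}\sum_{b\in B_G}\E_{p_b}\phi\Big|\le C_0\xi .
\]
\item If $\epsilon\le1$, then in every round of Algorithm~\ref{alg:main}, with estimate $q$ and simulated collection $B_S$, every test function $\phi$ satisfies $|\hE_{B_S}\phi-\E_q\phi|\le C_0\xi$.
\end{enumerate}

\begin{lemma}\label{lem:cond}
For a suitable $C_0$, Conditions 1--3 hold together with probability $\ge1-\delta$.
\end{lemma}

Although $M$ has about $k^2/2$ free parameters, the deviation $\xi$ scales as $\sqrt{k/m}$. The proof, in Appendix~\ref{app:cond}, removes the nonlinearity by the contraction principle and then passes from matrices to sign vectors by~\eqref{eq:groth}.

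The iteration needs a starting point near $p$. Algorithm~\ref{alg:coarse} supplies one. In it, $\mu_a=\sum_ba_b\bmu_b/\sum_ba_b$ is the mean under weights $a\in[0,1]^B$.

\begin{algorithm}[ht]
\caption{Coarse Estimate}\label{alg:coarse}
\begin{algorithmic}[1]
\STATE \textbf{Input:} batches $B$ and margin $\theta$. Set $a_b\gets1$ for all $b\in B$.
\LOOP
\STATE Find $M\in\cM_k$ for which $\sum_ba_b\|\bmu_b-\mu_a\|_M^2$ is at least half its maximum.
\STATE $\tau_b\gets\|\bmu_b-\mu_a\|_M^2$ and $\tau_{\max}\gets\max\{\tau_b:a_b>0\}$. If $\tau_{\max}=0$, exit the loop.
\STATE $a'_b\gets a_b(1-\tau_b/\tau_{\max})$. If $\sum_ba'_b<\theta m$, exit the loop. Otherwise $a\gets a'$.
\ENDLOOP
\STATE \textbf{return} a point $q_0\in\Delta_k$ closest to $\mu_a$ in $L_1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:coarse}
Algorithm~\ref{alg:coarse} runs in polynomial time. Under Condition 1, $\|q_0-p\|_1\le R\sigma\max\{1,\epsilon\}$.
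\end{lemma}

The proof is in Appendix~\ref{app:coarse}. Next we choose the weights. Given $q$ and $B_S$, call $M\in\cM_k$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\hE_Bh_{M,v}-\hE_{B_S}h_{M,v}\le1/\sqrt m\qquad\text{for all }v\in\{\pm1\}^k .
\end{equation}
Section~\ref{sec:search} shows that these $2^k$ inequalities follow from first-order optimality in a smooth maximization problem, and so proves the following lemma.

\begin{lemma}\label{lem:bal}
For every $q$, $B$, and $B_S$, a balanced matrix exists and can be found in polynomial time.
\end{lemma}

The next lemma is the main step. It shows that any balanced matrix improves the estimate.

\begin{lemma}\label{lem:update}
Suppose that $\epsilon\le1$ and Conditions 2 and 3 hold. Consider a round in which $q$ is near $p$, and let $M$ be balanced. Then
\begin{equation}\label{eq:update}
\tilde q=q+\sigma\Big(\hE_B[w_M(z)z]-\hE_{B_S}[w_M(z)z]\Big)
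\end{equation}
satisfies $\|\tilde q-p\|_1\le\frac18\|q-p\|_1+C_1\sigma\epsilon$.
\end{lemma}

\begin{proof}
Fix $v$ and drop the subscripts of $w,f,h$. Let $D=\|q-p\|_1/\sigma\le R$. For every good batch,
\[
\|p_b-q\|_1/\sigma\le D+\epsilon\le R+1 .
\]

\emph{Good and simulated batches nearly cancel.} We have $\nabla w=-2\gamma wMz$. By~\eqref{eq:norm} and $2xe^{-x^2}\le1$,
\[
\|\nabla w\|_\infty\le2\gamma w\|z\|_M\le1 .
\]
Also $0\le1-w\le\gamma\|z\|_M^2$. With $N$ as in Lemma~\ref{lem:model}, the product rule gives
\[
\|\nabla h\|_\infty\le N^2+2N,\qquad
\big\|\nabla\big((1-w)\ip vz\big)\big\|_\infty\le\gamma\|z\|_M^2+2\gamma\|z\|_M|\ip vz|\le\gamma N^2 .
\]
Apply Lemma~\ref{lem:model}(b) to $h$, with $L=1$ and $p'=p_b$. Averaging over $b\in B_G$ and using Conditions 2 and 3,
\begin{equation}\label{eq:second}
|\hE_{B_G}h-\hE_{B_S}h|\le C(D+\epsilon).
\end{equation}
Next write $f=\ip vz-(1-w)\ip vz$. The first term contributes $\ip v{p_b-q}/\sigma$ to $\E_{p_b}f-\E_qf$, and this is within $\eta/\sigma$ of $\ip v{p-q}/\sigma$. By Lemma~\ref{lem:model}(b) with $L=\gamma$, the second contributes at most $100\gamma(R+2)^2(D+\epsilon)=(D+\epsilon)/16$ in absolute value. Therefore
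\begin{equation}\label{eq:first}
\big|\hE_{B_G}f-\hE_{B_S}f-\ip v{p-q}/\sigma\big|\le D/16+C\epsilon .
\end{equation}
Finally, $w\|z\|_M^2\le1/\gamma$, so $|h|\le\ip vz^2+1/\gamma$, and clearly $|f|\le|\ip vz|$. Lemma~\ref{lem:model}(a) gives $\E_{p_b}\ip vz^2\le1+(R+1)^2$. By Condition 2,
\begin{equation}\label{eq:bdd}
|\hE_{B_G}f|+|\hE_{B_G}h|\le C .
\end{equation}

\emph{Adversarial batches have little influence.} For any $\phi$,
\begin{equation}\label{eq:split}
\hE_B\phi-\hE_{B_S}\phi=\big(\hE_{B_G}\phi-\hE_{B_S}\phi\big)-\beta\,\hE_{B_G}\phi+\frac1m\sum_{b\in B_A}\phi(z_b).
\end{equation}
For $\phi=h$, the left side is at most $1/\sqrt m\le\epsilon$ because $M$ is balanced. Then~\eqref{eq:second} and~\eqref{eq:bdd} give $\frac1m\sum_{B_A}h(z_b)\le C(D+\epsilon)$. Using $w\|z\|_M^2\le1/\gamma$ once more,
\begin{equation}\label{eq:adv2}
\frac1m\sum_{b\in B_A}w(z_b)\ip v{z_b}^2\le\frac1m\sum_{b\in B_A}h(z_b)+\frac\beta\gamma\le C(D+\epsilon).
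\end{equation}
Since $\frac1m\sum_{B_A}w(z_b)\le\beta$, Cauchy--Schwarz and $\sqrt{xy}\le x/16+4y$ yield
\begin{equation}\label{eq:adv1}
\Big|\frac1m\sum_{b\in B_A}f(z_b)\Big|\le\sqrt{C\beta(D+\epsilon)}\le\frac{D+\epsilon}{16}+4C\beta .
\end{equation}

Now use~\eqref{eq:split} with $\phi=f$, together with~\eqref{eq:first}, \eqref{eq:bdd}, and~\eqref{eq:adv1}:
\[
\ip v{\tilde q-p}/\sigma=\hE_Bf-\hE_{B_S}f-\ip v{p-q}/\sigma\le D/8+C_1\epsilon .
\]
Maximizing over $v$ proves the lemma.
\end{proof}

Algorithm~\ref{alg:main} repeats this update with a limit on the step length that halves in each round. The limit keeps the estimate from drifting once it has reached the noise level, so that level need not be known. Step 7 is a linear program.

\begin{algorithm}[ht]
\caption{Simulation-Corrected Estimator}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} batches $B$ and margin $\theta$.
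\STATE $q_0\gets$ Coarse Estimate$(B,\theta)$ and $J\gets\lceil\log_2(2m)\rceil$.
\FOR{$j=0,\dots,J-1$}
\STATE Set $q\gets q_j$ and $r_j\gets2^{-j}R$. Draw a collection $B_S$ of $Jm$ fresh independent batches from $q$.
\STATE Find a balanced matrix $M$ (Section~\ref{sec:search}).
\STATE Compute $\tilde q$ by~\eqref{eq:update}.
\STATE $q_{j+1}\gets$ a point of $\{q'\in\Delta_k:\|q'-q_j\|_1\le r_j\sigma\}$ closest to $\tilde q$ in $L_1$.
\ENDFOR
\STATE \textbf{return} $p^*=q_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:det}
Algorithm~\ref{alg:main} runs in polynomial time. Under Conditions 1--3, $\|p^*-p\|_1\le C\sigma\epsilon$.
\end{theorem}

\noindent\textbf{Outline of the Proof of Theorem~\ref{th:det}:} While $r_j$ is large compared with $\epsilon$, Lemma~\ref{lem:update} keeps $q_j$ within $r_j\sigma$ of $p$. After that, the remaining steps have total length $O(\sigma\epsilon)$. Appendix~\ref{app:det} gives the details.

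\medskip
Theorem~\ref{th:main} follows from Theorem~\ref{th:det} and Lemma~\ref{lem:cond}.

\subsection{Extensions to Private and Deleted Batches}\label{sec:ext}
In the model of~\cite{CS22}, every sample in a good batch is privatized before release, and the adversary then adds arbitrary batches of reports. Like that paper, we use the RAPPOR mechanism. A symbol $x$ is encoded as the standard basis vector $e_x$, and each bit is flipped independently with probability $1/(e^{\alpha/2}+1)$. This is $\alpha$-locally differentially private.

\begin{theorem}\label{th:ldp}
Let $\alpha\in(0,1]$ and $\beta\le(1-\theta)/2$. From the privatized batches one can compute in polynomial time an estimate $p^*$ such that, with probability $\ge1-\delta$,
\[
\|p^*-p\|_1\le C\bigg(\eta+\frac\beta\alpha\sqrt{\frac kn}+\frac1\alpha\sqrt{\frac{k(k+\ln(1/\delta))}{nm}}\bigg).
\]
\end{theorem}

For $\eta=0$ and $\delta=e^{-\Theta(k)}$ this matches the lower bound of~\cite[Proposition~3]{CS22}. The upper bound in that paper has an extra factor $\sqrt{\log(1/\beta)}$ and requires $m\gtrsim k$.

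For the second extension, return to non-private samples. Suppose that the adversary first deletes a fraction at most $\rho\in(0,1/2]$ of the good batches, chosen after seeing them, and then adds its own. The final collection has a prescribed size $m$, and a fraction $\beta\le(1-\theta)/2$ of it is adversarial.

\begin{theorem}\label{th:del}
With deletions, the unchanged Algorithm~\ref{alg:main} satisfies the bound of Theorem~\ref{th:main} with the additional term $C\sqrt{(\beta+\rho)\rho\ln(e/\rho)/n}$.
\end{theorem}

Thus the rate of Theorem~\ref{th:main} persists while $\rho\ln(e/\rho)=O(\beta)$. The replacement model is the case $\rho=\beta$, where we recover~\eqref{eq:old}. Both theorems are proved in Appendix~\ref{app:ext}.

\subsection{Efficient Search for a Balanced Matrix}\label{sec:search}
We prove Lemma~\ref{lem:bal}. Consider how much more weight $M$ removes from the data than from the simulation:
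\[
F(M)=\frac1\gamma\big(\hE_{B_S}w_M-\hE_Bw_M\big).
\]
Then $F(0)=0$, $F\le1/\gamma$ on $\cM_k$, and
\[
\nabla F(M)=\hE_B[w_M(z)zz^\top]-\hE_{B_S}[w_M(z)zz^\top].
\]
The left side of~\eqref{eq:bal} equals $\ip{\nabla F(M)}{vv^\top-M}$. So it suffices to find an approximate stationary point of $F$ on $\cM_k$. The Frank--Wolfe method does this even though $F$ need not be concave (cf.~\cite{LJ16}).

Let $\Lambda=1+\max_{b\in B\cup B_S}\|z_b\|_1^2\le1+4n$ and $d=1/(2\sqrt m)$. Start from $M=0$ and repeat the following.
\begin{enumerate}
\item Find $M'\in\cM_k$ that maximizes $\ip{\nabla F(M)}{M'}$ up to an additive $d$.
\item If $\ip{\nabla F(M)}{M'-M}\le d$, return $M$. Otherwise replace $M$ by $M+(d/\Lambda^2)(M'-M)$.
\end{enumerate}
The iterates stay in the convex set $\cM_k$. The returned matrix has $\ip{\nabla F(M)}{vv^\top-M}\le2d$ for all $v$, so it is balanced.

Since $|z_b^\top(M'-M)z_b|\le\Lambda$, the second derivative of $x\mapsto F(M+x(M'-M))$ on $[0,1]$ is at most $2\gamma\Lambda^2\le\Lambda^2$ in absolute value. Each update therefore raises $F$ by at least $d^2/\Lambda^2-d^2/(2\Lambda^2)=1/(8m\Lambda^2)$. Hence there are at most $8m\Lambda^2/\gamma$ updates. \qed

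\appendix
\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}
We first prove Lemma~\ref{lem:model}, then a uniform deviation bound for the test functions, and then deduce the three conditions.

\subsection{Statistical Properties of the Good Batches}\label{app:stat}
\begin{proof}[Proof of Lemma~\ref{lem:model}]
Part (a) is Hoeffding's lemma, since $\ip v\bmu$ is an average of $n$ independent variables in $[-1,1]$.

For (b), we change the law of one sample at a time, as in Lindeberg's method. Let
\[
W_i=\frac1{\sqrt n}\sum_{j\ne i}(e_{X_j}-q),
\]
where the $X_j$ are independent, with law $p'$ for $j<i$ and law $q$ for $j>i$. Telescoping, and using $\sum_x(p'(x)-q(x))=0$,
\[
\E_{p'}\phi-\E_q\phi=\sum_{i=1}^n\sum_{x\in[k]}(p'(x)-q(x))\,\E\Big[\phi\Big(W_i+\frac{e_x-q}{\sqrt n}\Big)-\phi(W_i)\Big].
\]
The increment has $L_1$ norm at most $2/\sqrt n$, and $N$ is a seminorm with $N(z)\le2\|z\|_1$. So the bracket is at most $(2L/\sqrt n)(5+N(W_i))^2$ in absolute value.

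We have $\|\E W_i\|_1\le D$ and $\E\|e_{X_j}-\E e_{X_j}\|_M^2\le\E\|e_{X_j}\|_M^2\le1$. By independence, $\E\|W_i\|_M^2\le D^2+1$. The same holds with $vv^\top$ in place of $M$. Hence $\E(5+N(W_i))^2\le(7+2D)^2$, and
\[
|\E_{p'}\phi-\E_q\phi|\le n\|p'-q\|_1\frac{2L}{\sqrt n}(7+2D)^2\le100LD(1+D)^2.\qedhere
\]
\end{proof}

For a good batch, let $y_b=(\bmu_b-p_b)/\sigma$. Integrating Lemma~\ref{lem:model}(a) over a centered normal $\lambda$ of variance $1/2$ gives
\begin{equation}\label{eq:sq}
\E\exp(\ip v{y_b}^2/4)\le\sqrt2 .
\end{equation}
By Markov's inequality, for any fixed collection $T$ of good batches and any $x>0$,
\begin{equation}\label{eq:chi}
\Pr\Big[\sum_{b\in T}\ip v{y_b}^2>2|T|+4x\Big]\le e^{-x}.
\end{equation}

The next proof uses the contraction principle~\cite[Theorem~4.12]{LT91}. Let $\chi_1,\dots,\chi_g$ be independent uniform signs, let $\Psi:\mathbb R_+\to\mathbb R_+$ be convex and increasing, and let $\varphi_b:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\varphi_b(0)=0$. For every bounded $\mathcal X\subset\mathbb R^g$,
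\begin{equation}\label{eq:contr}
\E\Psi\Big(\frac12\sup_{x\in\mathcal X}\Big|\sum_b\chi_b\varphi_b(x_b)\Big|\Big)\le\E\Psi\Big(\sup_{x\in\mathcal X}\Big|\sum_b\chi_bx_b\Big|\Big).
\end{equation}

\begin{lemma}\label{lem:unif}
Let $G$ be a collection of $g$ independent batches with $\bmu_b\sim P_{p_b}$ and $\|p_b-p\|_1\le\sigma$. Let $t'\ge0$, and suppose that $\zeta=\sqrt{(k+t')/g}\le2$. With probability $\ge1-e^{-t'}$, for all $q$ near $p$ and all test functions $\phi$,
\[
\Big|\hE_G\phi-\frac1g\sum_{b\in G}\E_{p_b}\phi\Big|\le C\zeta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: absorbing $q$ into the matrix.} Let $Y_b=(\bmu_b-p)/\sigma$ and $\tilde Y_b=(Y_b,R)\in\mathbb R^{k+1}$. For $q$ near $p$ we have $z_b=K\tilde Y_b$, where $K=[\,I,\ (p-q)/(R\sigma)\,]$. The columns of $K$ have $L_1$ norm at most one. By~\eqref{eq:norm}, $\tilde M=K^\top MK$ lies in $\cM_{k+1}$, and $\|z_b\|_M=\|\tilde Y_b\|_{\tilde M}$. Moreover $\ip v{z_b}-\ip v{Y_b}$ is a constant of absolute value at most $R$.

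It follows that $\phi(z_b)$ is a linear combination, with coefficients that do not depend on $b$ and have total absolute value at most $C$, of terms
\[
\ip v{Y_b}^j\,\varphi(\|\tilde Y_b\|_{\tilde M}^2),\qquad j\in\{0,1,2\},\quad\tilde M\in\cM_{k+1},
\]
where $\varphi(x)$ is one of $\min\{x,1\}$, $1-e^{-\gamma x}$, and $xe^{-\gamma x}$. The first choice, with $\tilde M=e_{k+1}e_{k+1}^\top$, represents the constant 1. On $[0,\infty)$ all three functions are 1-Lipschitz, vanish at zero, and take values in $[0,1/\gamma]$.

Fix $v,j,\varphi$ and put $A_b=\ip v{Y_b}^j$. We show that, except with probability $2e^{-5(k+t')}$,
\begin{equation}\label{eq:goal}
\sup_{\tilde M\in\cM_{k+1}}\Big|\sum_b\Big(A_b\varphi(\|\tilde Y_b\|_{\tilde M}^2)-\E\big[A_b\varphi(\|\tilde Y_b\|_{\tilde M}^2)\big]\Big)\Big|\le Cg\zeta .
\end{equation}
A union bound over the $9\cdot2^k$ choices of $v,j,\varphi$ then proves the lemma.

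Each $\ip u{\tilde Y_b}$, $u\in\{\pm1\}^{k+1}$, and each $\ip v{Y_b}$ differs by at most $R+1$ from a variable covered by~\eqref{eq:sq}. Therefore
\begin{equation}\label{eq:mom}
\E\exp(\ip u{\tilde Y_b}^2/8)\le C,\qquad\E\exp(|A_b|/8)\le C .
\end{equation}
Split $A_b=A_b'+A_b''$, where $A_b'=A_b\mathbf 1\{|A_b|\le1/\zeta\}$.

\emph{Step 2: the large values.} We have $\E|A_b''|\le\zeta\,\E A_b^2\le C\zeta$. By~\eqref{eq:mom} and Bernstein's inequality for sub-exponential variables,
\[
\Pr\Big[\sum_b(|A_b''|-\E|A_b''|)>x\Big]\le\exp(-c\min\{x^2/g,\,x\}).
\]
Take $x$ to be a large constant times $g\zeta$. Since $\zeta\le2$ and $g\zeta^2=k+t'$, we get $\sum_b|A_b''|\le Cg\zeta$ except with probability $e^{-5(k+t')}$. As $0\le\varphi\le1/\gamma$, the $A_b''$ then contribute at most $Cg\zeta$ to~\eqref{eq:goal}.

\emph{Step 3: the truncated values.} Let $\Gamma$ be the supremum in~\eqref{eq:goal} with $A_b'$ in place of $A_b$, and let $\lambda=\zeta/128$. Then
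\begin{align*}
\E e^{\lambda\Gamma}
&\overset{\text{(a)}}\le\E\exp\Big(2\lambda\sup_{\tilde M}\Big|\sum_b\chi_bA_b'\varphi(\|\tilde Y_b\|_{\tilde M}^2)\Big|\Big)\\
&\overset{\text{(b)}}\le\E\exp\Big(4\lambda\sup_{\tilde M}\Big|\sum_b\chi_bA_b'\|\tilde Y_b\|_{\tilde M}^2\Big|\Big)\\
&\overset{\text{(c)}}\le\sum_{u,u'\in\{\pm1\}^{k+1}}\E\exp\Big(8\lambda\sum_b\chi_bA_b'\ip u{\tilde Y_b}\ip{u'}{\tilde Y_b}\Big).
\end{align*}
Here (a) is symmetrization. Step (b) is~\eqref{eq:contr}, conditionally on the batches, with $\Psi(x)=e^{4\lambda x}$, $x_b=A_b'\|\tilde Y_b\|_{\tilde M}^2$, and $\varphi_b(x)=A_b'\varphi(|x/A_b'|)$, taking $\varphi_b=0$ if $A_b'=0$. Step (c) is~\eqref{eq:groth} for the matrix $\sum_b\chi_bA_b'\tilde Y_b\tilde Y_b^\top$.

Fix $u,u'$ and let $Q_b=\ip u{\tilde Y_b}\ip{u'}{\tilde Y_b}$. By~\eqref{eq:mom}, $\E e^{|Q_b|/8}\le C$. The truncation gives $|8\lambda A_b'Q_b|\le|Q_b|/16$. Using $\cosh x\le1+x^2e^{|x|}$ and then Cauchy--Schwarz,
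\[
\E e^{8\lambda\chi_bA_b'Q_b}\le1+64\lambda^2\,\E\big[A_b^2Q_b^2e^{|Q_b|/16}\big]\le1+C\zeta^2 .
\]
By independence, $\E e^{\lambda\Gamma}\le4^{k+1}e^{Cg\zeta^2}$. Markov's inequality now gives $\Gamma\le C(k+t')/\zeta=Cg\zeta$, except with probability $e^{-5(k+t')}$. With Step 2, this proves~\eqref{eq:goal}.
\end{proof}

\subsection{Completing the Proof of Lemma~\ref{lem:cond}}
We show that each condition fails with probability at most $e^{-t}=\delta/3$. Note that $|B_G|\ge m/2$.

For Condition 1, apply~\eqref{eq:chi} with $T=B_G$ and $x=k+t$, and take a union bound over $v$. With probability $\ge1-e^{-t}$, the matrix $H=\frac1{|B_G|}\sum_{B_G}y_by_b^\top$ has $v^\top Hv\le2+8\xi^2$ for all $v$. Since $H\succeq0$, the same bound holds for every $u^\top Hu'$. By~\eqref{eq:groth}, $\ip HM\le(2+4\xi)^2$ for all $M\in\cM_k$. As $\|p_b-p\|_M\le\eta$, the triangle inequality gives
\begin{equation}\label{eq:c1}
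\Big(\frac1{|B_G|}\sum_{b\in B_G}\|\bmu_b-p\|_M^2\Big)^{1/2}\le(2+4\xi)\sigma+\eta\le(2+4\epsilon)\sigma\le s/\sqrt2 .
\end{equation}

Now assume $\epsilon\le1$, so that $\eta\le\sigma$ and $\xi\le1$. Condition 2 is Lemma~\ref{lem:unif} with $G=B_G$ and $t'=t$, for which $\zeta\le\sqrt2\,\xi$.

For Condition 3, fix a round $j$ and condition on everything before it. Apply Lemma~\ref{lem:unif} to $B_S$, with $p$ and all $p_b$ replaced by $q_j$, and with $t'=t+\ln J$. Then $\zeta^2=(k+t+\ln J)/(Jm)\le\xi^2$. A union bound over the $J$ rounds finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:coarse}}\label{app:coarse}
Every pass that updates $a$ sets a positive weight to zero, so there are at most $m+1$ passes. Step 3 maximizes $\ip HM$ for a matrix $H\succeq0$. The optimum is at least $\operatorname{tr}H$, so additive accuracy $\frac12\operatorname{tr}H$ suffices. Thus the running time is polynomial.

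For weights $a$, define
\[
a_G=\frac1m\sum_{b\in B_G}a_b,\qquad a_A=\frac1m\sum_{b\in B_A}a_b,\qquad V(a)=\max_{M\in\cM_k}\frac1m\sum_{b\in B}a_b\|\bmu_b-\mu_a\|_M^2 .
\]
Call $a$ \emph{safe} if $a_G-a_A\ge\theta$. The initial weights are safe, since $1-2\beta\ge\theta$. From now on let $a$ be the last safe weight vector held by the algorithm, and let $\nu$ be the $a$-weighted mean of the good batches. We claim that
\begin{equation}\label{eq:V}
V(a)\le4s^2/\theta .
\end{equation}

Consider the pass that starts from $a$, with its matrix $M$ and scores $\tau_b$. Put $T_G=\frac1m\sum_{B_G}a_b\tau_b$ and $T_A=\frac1m\sum_{B_A}a_b\tau_b$, so that $V(a)\le2(T_G+T_A)$. If $\tau_{\max}=0$, the claim is trivial. Otherwise $a'$ is not safe, because a safe $a'$ has $\sum_ba'_b\ge\theta m$ and would have been accepted. Passing from $a$ to $a'$ changes $a_G-a_A$ by $(T_A-T_G)/\tau_{\max}$. Hence $T_A<T_G$.

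By the definition of $\mu_a$, we have $a_G(\nu-\mu_a)=-\frac1m\sum_{B_A}a_b(\bmu_b-\mu_a)$. Cauchy--Schwarz gives $a_G^2\|\nu-\mu_a\|_M^2\le a_AT_A$. The mean $\nu$ minimizes the weighted squared distance to the good batches, so Condition 1 yields
\[
T_G=\frac1m\sum_{b\in B_G}a_b\|\bmu_b-\nu\|_M^2+a_G\|\nu-\mu_a\|_M^2\le s^2+\frac{a_A}{a_G}T_A\le s^2+(1-\theta)T_G .
\]
The last step uses $a_A\le a_G-\theta$ and $a_G\le1$. Thus $T_A<T_G\le s^2/\theta$, which proves~\eqref{eq:V}.

Let $0\le a''\le a$ coordinatewise, with $\sum_ba''_b\ge\theta m$. By Jensen's inequality and~\eqref{eq:norm},
\[
\|\mu_{a''}-\mu_a\|_1\le\sqrt{V(a)/\theta}\le2s/\theta .
\]
This applies both to the final weights of the algorithm and to the restriction of $a$ to $B_G$, whose mean is $\nu$. In the same way, Condition 1 gives $\|\nu-p\|_1\le s/\sqrt\theta$. So the final weighted mean is within $5s/\theta$ of $p$. Projecting onto $\Delta_k$ at most doubles this distance, and $10s/\theta\le R\sigma\max\{1,\epsilon\}$. \qed

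\section{Proof of Theorem~\ref{th:det}}\label{app:det}
The running time follows from Lemmas~\ref{lem:coarse} and~\ref{lem:bal}. By Step 7, for every $j\le J$ and with $r_j=2^{-j}R$,
\begin{equation}\label{eq:move}
\|q_J-q_j\|_1\le2r_j\sigma .
\end{equation}
If $\epsilon>1$, then Lemma~\ref{lem:coarse} and~\eqref{eq:move} with $j=0$ give $\|p^*-p\|_1\le3R\sigma\epsilon$.

Suppose $\epsilon\le1$. Let $j^*$ be the least $j\ge0$ with $r_j\le\max\{8C_1,R\}\epsilon$. Since $r_J\le R/m\le R\epsilon$, we have $j^*\le J$. We show by induction that $\|q_j-p\|_1\le r_j\sigma$ for all $j\le j^*$.

The case $j=0$ is Lemma~\ref{lem:coarse}. Assume the bound for some $j<j^*$. Then $q_j$ is near $p$ and $C_1\epsilon<r_j/8$, so Lemma~\ref{lem:update} gives $\|\tilde q-p\|_1\le r_j\sigma/4$. The induction hypothesis also says that $p$ is feasible in Step 7. Therefore
\[
\|q_{j+1}-p\|_1\le\|q_{j+1}-\tilde q\|_1+\|\tilde q-p\|_1\le2\|\tilde q-p\|_1\le r_{j+1}\sigma .
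\]
This completes the induction. By~\eqref{eq:move}, $\|p^*-p\|_1\le3r_{j^*}\sigma\le C\sigma\epsilon$. \qed

\section{Proofs of the Extensions}\label{app:ext}
\subsection{Proof of Theorem~\ref{th:ldp}}
Let $\omega=1/(e^{\alpha/2}+1)$ and $\kappa=1-2\omega=\tanh(\alpha/4)\ge\alpha/5$. Convert each report $o\in\{0,1\}^k$ to $\psi=(o-\omega\mathbf 1)/\kappa$. Redefine $\bmu_b$ as the average of these vectors over batch $b$, redefine $P_{p'}$ accordingly, and set
\[
\sigma=\frac1\kappa\sqrt{\frac kn}.
\]
Run Algorithm~\ref{alg:main} with these definitions, privatizing the simulated samples as well. The claimed bound is $C\sigma\epsilon$. Every batch has $\|z_b\|_1\le2\sqrt{kn}$, so $\Lambda\le1+4kn$ in Section~\ref{sec:search} and the time remains polynomial. The rest of the analysis used the laws $P_{p'}$ only through Lemma~\ref{lem:model}, which we now verify.

Given the symbol $x$, the coordinates of $\psi-e_x$ are independent and centered, and each ranges over an interval of length $1/\kappa$. By Hoeffding's lemma, $\ip v{\psi-p'}$ is sub-Gaussian with variance proxy $1+k/(4\kappa^2)\le n\sigma^2$. Averaging $n$ independent copies gives part (a). The same decomposition shows that $\E\|\psi-\E\psi\|_M^2\le1+k/(4\kappa^2)\le n\sigma^2$.

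For part (b), let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, and let $\psi^0$ be the converted report with bits $\mathbf 1\{U_l\le\omega\}$. Let $I_x=\mathbf 1\{\omega<U_x\le1-\omega\}$, so that $\Pr[I_x=1]=\kappa$. Then $\psi^0+I_xe_x/\kappa$ has the law of $\psi$ given $x$. Put
\[
W_i=\frac1{n\sigma}\Big(\psi^0-q+\sum_{j\ne i}(\psi_j-q)\Big),
\]
where the $\psi_j$ are independent of each other and of $U$, with symbols drawn from $p'$ for $j<i$ and from $q$ for $j>i$. Telescoping as before,
\[
\E_{p'}\phi-\E_q\phi=\sum_{i=1}^n\sum_{x\in[k]}(p'(x)-q(x))\,\E\Big[\phi\Big(W_i+\frac{I_xe_x}{\kappa n\sigma}\Big)-\phi(W_i)\Big].
\]
Let $W_i^0$ and $W_i^1$ be $W_i$ with bit $x$ of $\psi^0$ set to 0 and to 1. These do not depend on $U_x$, so the expectation equals $\kappa\,\E[\phi(W_i^1)-\phi(W_i^0)]$. The segment between them has $L_1$ length $1/(\kappa n\sigma)\le1$, and $W_i$ is one of its endpoints. So the expectation is at most $\frac L{n\sigma}\E(3+N(W_i))^2$ in absolute value.

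Finally, $\|\E W_i\|_1\le D+1$ and $\E\|W_i-\E W_i\|_{M'}^2\le1$ for every $M'\in\cM_k$. Hence $\E(3+N(W_i))^2\le(7+2D)^2$. Summing over $i$ and $x$ gives $|\E_{p'}\phi-\E_q\phi|\le LD(7+2D)^2$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{th:del}}
Let $G$ be the good batches before deletion, $g=|G|$, $T\subset G$ the deleted batches, and $B_G=G\setminus T$. Then $g\ge m/2$ and $|B_G|\ge g/2$. Put $\ell=\ln(e/\rho)$, so that $\rho\ell\le1$. Take $t=\ln(4/\delta)$, to allow for one more failure event.

The proof of Lemma~\ref{lem:cond} gives~\eqref{eq:c1} and Condition 2 for $G$, as well as Condition 3. Passing from $G$ to $B_G$ at most doubles a nonnegative average, so Condition 1 holds for $B_G$. This gives Lemma~\ref{lem:coarse} and settles the case $\epsilon>1$.

Assume $\epsilon\le1$. There are at most $e^{\rho\ell g}$ possible sets $T$. Apply~\eqref{eq:chi} with $x=\rho\ell g+k+t$ and take a union bound over $T$ and $v$. For $q$ near $p$ we have $|\ip v{z_b}|\le|\ip v{y_b}|+R+1$. So with probability $\ge1-e^{-t}$, for all such $T,v,q$,
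\[
\frac1g\sum_{b\in T}\ip v{z_b}^2\le C(\rho\ell+\xi^2).
\]
Using $|h|\le\ip vz^2+1/\gamma$, and Cauchy--Schwarz for $f$, we obtain
\[
\frac1g\sum_{b\in T}|h(z_b)|\le C(\rho\ell+\xi),\qquad\frac1g\sum_{b\in T}|f(z_b)|\le C(\rho\sqrt\ell+\xi).
\]

The bounds~\eqref{eq:second}--\eqref{eq:bdd} hold with $G$ in place of $B_G$, and
\[
\hE_{B_G}\phi-\hE_G\phi=\frac1{|B_G|}\sum_{b\in T}\big(\hE_G\phi-\phi(z_b)\big).
\]
Consequently, for $B_G$, the bound~\eqref{eq:second} holds with an extra $C\rho\ell$, the bound~\eqref{eq:first} holds with an extra $C\rho\sqrt\ell$, and~\eqref{eq:bdd} holds as stated. Then~\eqref{eq:adv2} gains $C\rho\ell$ and~\eqref{eq:adv1} gains $C\sqrt{\beta\rho\ell}$. So the conclusion of Lemma~\ref{lem:update} holds with $\epsilon$ replaced by
\[
\epsilon'=\epsilon+\rho\sqrt\ell+\sqrt{\beta\rho\ell}.
\]
The induction in Appendix~\ref{app:det}, with $\epsilon'$ in the definition of $j^*$, gives $\|p^*-p\|_1\le C\sigma\epsilon'$. \qed

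\end{document}
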